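\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ran}{\operatorname{ran}}

\begin{document}

\title{A sharp threshold for exponential convergence of closed-loop primal-dual dynamics in continuous and discrete time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Sun, Li and Teo introduced a primal-dual dynamical system and an algorithm whose time scaling is a feedback of the Lagrangian gradient, with an exponent $p>1$. They proved polynomial rates and observed exponential convergence numerically. We show that, for smooth strongly convex problems with linear equality constraints, exponential convergence has a threshold at $p=3/2$. For generic initial multipliers, the feasibility violation along every global trajectory is asymptotic to an explicit power of $t$ if $p<3/2$, and to a multiple of $e^{-(p-1)t}$ if $p>3/2$. The exponent depends on the problem only at $p=3/2$. The algorithm has the same threshold under a weakened form of the step size hypothesis of Zhang et al. Above it, the convergence factor is exactly $2^{1-p}$, whatever the condition number, unless convergence is superlinear. For injective constraint operators this last statement needs no step size hypothesis. In general some hypothesis is necessary: for every $p$, the algorithm can fail to converge linearly on $x^2/2$.
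\end{abstract}

\section{Introduction}
\subsection{Problem description}
Consider the problem
\begin{equation}\label{P}
\min_{x\in\mathcal H} f(x)\quad\text{s.t.}\quad Ax=b,
\end{equation}
where $A:\mathcal H\to\mathcal G$ is a bounded linear operator between real Hilbert spaces. Throughout the paper, $A$ has closed range, $b\in\ran A$, and $f$ is $m$-strongly convex with $L$-Lipschitz gradient. We also assume that $f$ is of class $C^4$ near the solution $x^*$. The unconstrained case $A=0$ is included.

Write $\mathcal L(x,\lambda)=f(x)+\ip{\lambda}{Ax-b}$ and $g=\nabla_x\mathcal L(x,\lambda)$. For $p>1$ and $q\ge1$, put
\[
\theta=\frac{p-1}{p},\qquad \nu=\frac1{p-1}=\frac1\theta-1,\qquad \kappa=\frac\theta q .
\]
The conditions $p>3/2$, $\nu<2$ and $3\theta>1$ are equivalent. In first-order form, the closed-loop system of Zhang et al.\ \cite{ZSLT} reads
\begin{equation}\label{S}
\begin{cases}
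\tau\dot x+\dot\tau(x-\mathsf v)+\dot\tau^2g=0,\qquad \dot{\mathsf v}=-\dot\tau g,\\
\dot\lambda=\dot\tau(Ax-b)+\tau A\dot x,\\
\dot\tau=\tau^{1-1/q}\|g\|^{-\kappa},\qquad \tau(t_0)=\tau_0:=(t_0/q)^q>0 .
\end{cases}
\end{equation}
Its discretization for $q=1$ is their accelerated autonomous primal-dual algorithm (AAPDA), which uses the step size $\gamma_{k+1}=\|g_k\|^{-\theta}$.

The feedback measures stationarity only and does not see the constraint residual. We ask: \emph{how fast does this feedback actually drive the constraint residual to zero, and when is the decay exponential?}

\subsection{Motivation and related works}
For convex $f$, the rates proved in \cite{ZSLT} are $O(t^{-(2qp-p+1)/2})$ for System \eqref{S} and $O(k^{-(3p-1)/(2p)})$ for AAPDA. The latter assumes that the generated step sizes are nondecreasing. On a strongly convex test problem, however, the authors report exponential convergence, which becomes faster as $p$ grows. Their analysis does not explain this observation.

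\subsubsection{Primal-dual systems with prescribed coefficients}
Systems that are of second order in $x$ and of first order in $\lambda$ were introduced by He et al.\ \cite{HHF}. Under strong convexity, Wang and Peypouquet \cite{WP} and Zhang, Xiao and He \cite{ZXH} obtained exponential rates for inertial primal-dual systems whose coefficients are tuned to the convexity modulus. In these works the speed is set by the user. In System \eqref{S} it is an output of the dynamics.

\subsubsection{Systems with closed-loop control}
For $A=0$ and $q=2$, System \eqref{S} is due to Lin and Jordan \cite{LJ1}, who proved the rate $O(t^{-(3p+1)/2})$. Attouch et al.\ \cite{ABN} obtained polynomial rates for related systems and for proximal methods with gradient-defined step sizes. For a closed-loop system without inertia, Lin and Jordan \cite{LJ2} proved local exponential convergence under an error bound. They also showed that its feedback grows at most like $e^{(p-1)t}$, which is the closest precedent we know for the exponent found here. Alves \cite{Al} obtained superlinear rates for unconstrained large-step proximal methods that use the convexity modulus and an implicit step size condition. As far as we know, neither exact rates nor a threshold in $p$ have been established for System \eqref{S} or AAPDA.

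From \cite{ZSLT} we borrow the basic energy inequality and the observation that $\lambda-\tau(Ax-b)$ is conserved. The expansion of a penalty path by the implicit function theorem is classical \cite{FM}, and comparing a trajectory with such a path is an idea of Attouch and Cominetti \cite{AC}.

\subsection{Main contributions}
The conservation law makes the primal variable follow a quadratic penalty path. Following this path takes a gradient of size $\tau^{-3}$, while exponential growth of $\tau$ requires a gradient of size at most $\tau^{-1/\theta}$. These requirements are compatible exactly when $p\ge3/2$. We turn this comparison into the following results.

\medskip\noindent\textbullet\ \textbf{The continuous level:} Theorem \ref{thC} gives the asymptotics of all global trajectories. For generic initial multipliers, the feasibility violation is asymptotic to an explicit multiple of $t^{-pq/(3-2p)}$ below the threshold, and to a multiple of $e^{-(p-1)t}$ above it. At the threshold, the exponent solves an explicit equation. Above the threshold, $\tau$ may also blow up in finite time.

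\medskip\noindent\textbullet\ \textbf{The discrete level:} Theorem \ref{thD} gives the corresponding rates $k^{-p/(3-2p)}$ and $2^{-(p-1)k}$. For $p<3/2$ and generic initial multipliers, the feasibility violation never converges Q-linearly. Theorem \ref{thS} exhibits a stalling phenomenon that has no counterpart in continuous time.

\subsection{Organization}
Section 2 treats System \eqref{S}, and Section 3 treats AAPDA. Section 4 gives three examples that show the scope of the results.

We write $C$ for positive constants that may change from line to line. The notation $a\lesssim a'$ means $a\le Ca'$, $a\asymp a'$ means $a\lesssim a'\lesssim a$, and $a\sim a'$ means $a/a'\to1$.

\section{The continuous-time dynamical system}
By the equation for $\lambda$, the vector $c=\lambda-\tau(Ax-b)$ is constant. Hence
\begin{equation}\label{g}
g=g(\tau,x):=\nabla f(x)+A^*\bigl(c+\tau(Ax-b)\bigr).
\end{equation}
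Let $\lambda^*$ be the unique Lagrange multiplier of Problem \eqref{P} in $c+\ran A$, and put
\[
d=\lambda^*-c .
\]
If $A\ne0$, then $d=0$ only for $c$ in a proper closed affine subspace. ``Generic'' above means $d\ne0$. Let $\bar x(\tau)$ be the unique zero of $g(\tau,\cdot)$, and set $\bar z(\tau)=\tau(\bar x(\tau)-x^*)$. A prime on a function of $\tau$ denotes $d/d\tau$.

\begin{lemma}\label{path}
There is $h\in\mathcal H$ such that, as $\tau\to\infty$,
\[
\bar z=O(1),\quad A\bar z\to d,\quad \bar x'=O(\tau^{-2}),\quad
\bar z'=-\tfrac12h\tau^{-2}+O(\tau^{-3}),\quad \bar z''=h\tau^{-3}+O(\tau^{-4}).
\]
If $d=0$, then $\bar z\equiv0$ and $h=0$. If $d\neq0$, then $h\ne0$.
\end{lemma}

\begin{proof}
Consider the equations
\[
\nabla f(X)+A^*\Lambda=0,\qquad AX-b=\epsilon(\Lambda-c)
\]
for $(X,\Lambda)\in\mathcal H\times(c+\ran A)$. At $\epsilon=0$ they are solved by $(x^*,\lambda^*)$. The Jacobian there is invertible, because $H=\nabla^2f(x^*)$ is invertible and $S=AH^{-1}A^*$ is invertible on $\ran A$. We obtain a $C^3$ branch $(X(\epsilon),\Lambda(\epsilon))$, and $\bar x(\tau)=X(1/\tau)$ for large $\tau$. With $\epsilon=1/\tau$,
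\[
\bar z'=X(\epsilon)-x^*-\epsilon X_\epsilon(\epsilon),\qquad \bar z''=\epsilon^3X_{\epsilon\epsilon}(\epsilon).
\]
The expansions follow with $h=X_{\epsilon\epsilon}(0)$. Differentiating the equations at $0$ gives $AX_\epsilon(0)=d$, $\Lambda_\epsilon(0)=-S^{-1}d$ and $Ah=-2S^{-1}d$. So $d\ne0$ implies $h\neq0$. If $d=0$, then $g(\tau,x^*)=0$ for all $\tau$.
\end{proof}

For quadratic $f$, the same computation gives $h=-2H^{-1}A^*S^{-2}d$. To measure the distance to the path, put $\delta=x-\bar x(\tau)$, $\xi=\tau\delta$ and
\[
\Psi(\tau,\xi)=\tau\bigl[f(\bar x+\xi/\tau)-f(\bar x)-\ip{\nabla f(\bar x)}{\xi/\tau}\bigr]+\tfrac12\|A\xi\|^2 .
\]

\begin{lemma}\label{psi}
The function $\Psi$ is convex in $\xi$, with $\nabla_\xi\Psi=g$, and
\begin{equation}\label{basic}
\frac m{2\tau}\|\xi\|^2\le\Psi\le\ip g\xi,\qquad \|\xi\|\le\frac\tau m\|g\|,\qquad \|A\xi\|\le C\|g\| .
\end{equation}
Moreover, $\partial_\tau\Psi\le0$ whenever $\tau$ is large and $\|\delta\|$ is small.
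\end{lemma}

\begin{proof}
We have $\nabla_\xi\Psi=\nabla f(x)-\nabla f(\bar x)+A^*A\xi=g$. Strong convexity gives the first two assertions in \eqref{basic}. It follows that $\|A^*A\xi\|\le(1+L/m)\|g\|$, which gives the third because $\ran A$ is closed. Finally, by Lemma \ref{path},
\[
\partial_\tau\Psi=f(x)-f(\bar x)-\ip{\nabla f(x)}\delta+\tau\ip{\nabla f(x)-\nabla f(\bar x)-\nabla^2f(\bar x)\delta}{\bar x'}
\le\Bigl(\frac C\tau-\frac m2\Bigr)\|\delta\|^2 .\qedhere
\]
\end{proof}

We now take $\tau$ as the independent variable. Let $z=\tau(x-x^*)$, $v=\mathsf v-x^*$ and $N(g)=\|g\|^{-\kappa}g$, with $N(0)=0$. System \eqref{S} becomes
\begin{equation}\label{orbit}
z'=v-w,\qquad v'=-g,\qquad t'=\tau^{1/q-1}\|g\|^\kappa,\qquad\text{where } w=\tau^{1-1/q}N(g).
\end{equation}
An \emph{orbit} is a $C^1$ solution of \eqref{orbit} on $[\tau_0,\infty)$. Its \emph{terminal time} is $t_+=\lim_{\tau\to\infty}t(\tau)$.

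The energy of \cite{ZSLT} is
\begin{equation}\label{energy}
\mathcal E=\tau\bigl(\mathcal L(x^*+z/\tau,\lambda^*)-f(x^*)\bigr)+\tfrac12\|Az-d\|^2+\tfrac12\|v\|^2 .
\end{equation}
Its gradient in $z$ is $g$, and its partial derivative in $\tau$ is nonpositive by convexity. Thus $\mathcal E'\le-\ip gw\le0$. Consequently $x-x^*=O(\tau^{-1/2})$, and $v$, $\lambda$, $g$ are bounded. In particular, $\dot\tau$ is bounded away from zero, so every solution of System \eqref{S} on $[t_0,\infty)$ is an orbit with $t_+=\infty$. In finite dimension, Peano's theorem and the energy bound provide an orbit from every initial state. An orbit solves System \eqref{S} wherever $g\ne0$.

We shall use two standard inequalities for $N$. If $\Sigma=\|g_1\|+\|g_2\|>0$, then
\begin{equation}\label{N}
\begin{aligned}
\ip{N(g_1)-N(g_2)}{g_1-g_2}&\ge(1-\kappa)\Sigma^{-\kappa}\|g_1-g_2\|^2,\\
\|N(g_1)-N(g_2)\|&\le C\Sigma^{-\kappa}\|g_1-g_2\| .
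\end{aligned}
\end{equation}

\begin{theorem}\label{thC}
Along every orbit, as $\tau\to\infty$,
\begin{equation}\label{errors}
\tau(Ax-b)\to d,\qquad \tau\bigl(f(x)-f(x^*)\bigr)\to-\ip{\lambda^*}d .
\end{equation}
Moreover, the following statements hold.
\begin{itemize}
\item[\rm(i)] If $p<3/2$ and $d\ne0$, then $t_+=\infty$ and
\[
\tau\sim\Bigl(\frac{3-2p}{pq}\,\|h\|^{-\kappa}\,t\Bigr)^{\frac{pq}{3-2p}} .
\]
\item[\rm(ii)] If $p=3/2$ and $d\ne0$, then $t_+=\infty$ and $t^{-1}\ln\tau\to\rho$, where $\rho$ is a positive root of $|2\rho-1|=\|h\|\rho^{3q}$.
\item[\rm(iii)] If $p>3/2$ or $d=0$, then either $t_+<\infty$, or $\tau\sim C_*e^{(p-1)t}$ for some $C_*>0$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1: a Lyapunov inequality.}
Let $\hat g=-h\tau^{-3}$ in case (i), and $\hat g=0$ in the other cases. Set
\[
\hat w=\tau^{1-1/q}N(\hat g),\quad \tilde g=g-\hat g,\quad \tilde w=w-\hat w,\quad u=v-\bar z'-\hat w,\quad \varrho=-\hat g-\bar z''-\hat w' .
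\]
Since $\xi=z-\bar z$, we have $\xi'=u-\tilde w$ and $u'=-\tilde g+\varrho$. With $K=2\nu+6$, define
\[
W=\Psi+\tfrac12\|u\|^2,\qquad V=W-\ip\xi{\hat g}-\frac K\tau\ip\xi u,\qquad D=\ip{\tilde g}{\tilde w}\ge0 .
\]
By \eqref{basic}, $\|\xi\|\lesssim\sqrt{\tau W}$. Hence, for large $\tau$,
\begin{equation}\label{VW}
|V-W|\le\tfrac12W+C\tau\|\hat g\|^2 .
\end{equation}
Note that $\delta=O(\tau^{-1/2})$. Using $\partial_\tau\Psi\le0$, $\Psi\le\ip g\xi$ and $\hat g'=-3\hat g/\tau$, we get
\begin{align*}
V'+\frac K\tau V&\le-D-\frac K{2\tau}\|u\|^2+\frac K\tau\Bigl\langle u,\ \tilde w+(1-K)\delta+\frac\tau K\varrho\Bigr\rangle+\ip\delta{2K\tilde g+3\hat g-K\varrho}\\
&\le-D+C\bigl(\tau^{-1}\|\tilde w\|^2+\tau\|\varrho\|^2+\|\delta\|\Sigma\bigr),
\end{align*}
where $\Sigma=\|g\|+\|\hat g\|$. The second line uses Young's inequality and $\|\delta\|\le\Sigma/m$.

If $\|g\|\le2\|\hat g\|$, then $\|\delta\|\Sigma\lesssim\|\hat g\|^2$. Otherwise $\|\tilde g\|\ge\Sigma/3$, and \eqref{N} gives $\|\delta\|\Sigma\lesssim\|\delta\|^\kappa\Sigma^{2-\kappa}\lesssim\|\delta\|^\kappa D$. Therefore, for large $\tau$,
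\begin{equation}\label{lyap}
V'+\frac K\tau V\le-\frac34D+C\bigl(\tau^{-1}\|\tilde w\|^2+\tau\|\varrho\|^2+\|\hat g\|^2\bigr).
\end{equation}

\textbf{Step 2: case (i).}
Let $\alpha=1-(1-3\theta)/q\in(0,1)$ and $\epsilon=\min\{\alpha,1-\alpha\}$. Then $\tau^{1-1/q}\|\hat g\|^{-\kappa}=\|h\|^{-\kappa}\tau^\alpha$. So \eqref{N} gives $\|\tilde w\|^2\lesssim\tau^\alpha D$, and Lemma \ref{path} gives $\varrho=O(\tau^{\alpha-4})$. For large $\tau$, inequality \eqref{lyap} becomes
\[
V'+\frac K\tau V\le-\frac12D+C\tau^{\alpha-6-\epsilon}.
\]
Multiplying by $\tau^K$, integrating and using \eqref{VW}, we obtain
\[
|V|+W\lesssim\tau^{\alpha-5-\epsilon},\qquad \int_T^{2T}D\,d\tau\lesssim T^{\alpha-5-\epsilon}.
\]
Put $\chi=\|\tilde g\|/\|\hat g\|$. By \eqref{N}, $D\gtrsim\tau^{\alpha-6}\chi^2(2+\chi)^{-\kappa}$. For every $\eta>0$ we have $\chi^\kappa\le\eta+C_\eta\chi^2(2+\chi)^{-\kappa}$. Hence the mean of $\chi^\kappa$ over $[T,2T]$ tends to zero. Since $\bigl|\|g\|^\kappa-\|\hat g\|^\kappa\bigr|\le\chi^\kappa\|\hat g\|^\kappa$, it follows that
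\[
t(2T)-t(T)\sim\|h\|^\kappa\int_T^{2T}\tau^{-\alpha}d\tau .
\]
Summing over dyadic intervals gives $t\sim\|h\|^\kappa\tau^{1-\alpha}/(1-\alpha)$, which is (i).

\textbf{Step 3: reduction to a gradient system in cases (ii) and (iii).}
Here $\nu\le2$ or $\bar z\equiv0$, so $\tau^{\nu+1}\bar z''$ is bounded. Introduce
\[
s=\ln\tau,\qquad G=\tau^{\nu+1}g,\qquad U=\tau^\nu u,\qquad Z=\tau^{\nu-1}\xi,\qquad P=\tau^{2\nu}\Psi .
\]
Since $(\nu+1)\kappa=1/q$, we have $w=\tau^{-\nu}N(G)$. Thus $D=\tau^{-1-2\nu}\|G\|^{2-\kappa}$ and $\tau^{-1}\|w\|^2=\tau^{-1-2\nu}\|G\|^{2-2\kappa}$. By \eqref{lyap} and Young's inequality,
\[
V'+\frac K\tau V\le-\frac12D+C\tau^{-1-2\nu}.
\]
As in Step 2, this yields $W\lesssim\tau^{-2\nu}$ and
\begin{equation}\label{apriori}
\|U\|\le C,\qquad \|Z\|\le Ce^{-s/2},\qquad \int_s^{s+1}\|G\|^{2-\kappa}\le C .
\end{equation}
With a subscript $s$ denoting $d/ds$, we have $0\le P\le\ip GZ$ and
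\[
Z_s=(\nu-1)Z+U-N(G),\quad U_s=\nu U-G-\tau^{\nu+1}\bar z'',\quad P_s\le2\nu P+\ip G{U-N(G)} .
\]

Let $a=\kappa/(1-\kappa)$ and $\check G=N^{-1}(U)=\|U\|^aU$. We show that $G$ is close to $\check G$. The map $N^{-1}$ is $C^1$, with derivative bounded on bounded sets, so $\|\check G_s\|\lesssim1+\|G\|$. Define
\[
B=P-\ip{\check G}Z,\qquad \Delta=\ip{G-\check G}{N(G)-N(\check G)}\ge0 .
\]
The preceding relations give
\[
B_s+B\le-\Delta+Ce^{-s/2}(1+\|G\|),\qquad B\ge-Ce^{-s/2}.
\]
By \eqref{apriori}, integration gives first $|B|\lesssim e^{-s/2}$ and then $\int_s^{s+1}\Delta\lesssim e^{-s/2}$. From \eqref{N} and the Cauchy--Schwarz inequality,
\[
\int_s^{s+1}\|G-\check G\|\lesssim\Bigl(\int_s^{s+1}\Delta\Bigr)^{1/2}\Bigl(\int_s^{s+1}(\|G\|+\|\check G\|)^\kappa\Bigr)^{1/2}\lesssim e^{-s/4}.
\]
Let $h_*=h$ in case (ii) and $h_*=0$ in case (iii). We have shown that, for some $\epsilon>0$,
\begin{equation}\label{reduced}
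U_s=(\nu-\|U\|^a)U-h_*+E,\qquad \int_s^\infty\|E\|\le Ce^{-\epsilon s}.
\end{equation}
Also $t_s=\|G\|^\kappa$ and $\|\check G\|^\kappa=\|U\|^a$. Jensen's inequality on unit intervals therefore gives
\begin{equation}\label{clock}
\int^\infty\bigl|t_s-\|U\|^a\bigr|\,ds\le\int^\infty\|G-\check G\|^\kappa\,ds<\infty .
\end{equation}

\textbf{Step 4: conclusion.}
Equation \eqref{reduced} reads $U_s=-\nabla J(U)+E$, where
\[
J(U)=\frac{\|U\|^{2+a}}{2+a}-\frac\nu2\|U\|^2+\ip{h_*}U .
\]
Since $U$ is bounded and $E$ is integrable, $\int^\infty\|\nabla J(U)\|^2ds<\infty$ and $\nabla J(U(s))$ is uniformly continuous. Hence $\nabla J(U)\to0$, and $R=\|U\|$ satisfies $|\nu-R^a|R\to\|h_*\|$. The equation $|\nu-R^a|R=\|h_*\|$ has at most three nonnegative roots. So $R$ converges to one of them, say $R_\infty$.

In case (ii), $\nu=2$, $1/a=3q-1$ and $R_\infty>0$. By \eqref{clock}, $t/s\to R_\infty^a$. This proves (ii) with $\rho=R_\infty^{-a}$.

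In case (iii), $R_\infty\in\{0,\nu^{1/a}\}$, and
\begin{equation}\label{radial}
|R_s-(\nu-R^a)R|\le\|E\|\quad\text{a.e.}
\end{equation}
If $R_\infty=0$, then eventually $R_s\ge-\|E\|$, so $R(s)\le\int_s^\infty\|E\|\lesssim e^{-\epsilon s}$. Then \eqref{clock} gives $t_+<\infty$. If $R_\infty=\nu^{1/a}$, then eventually
\[
\frac d{ds}|R-R_\infty|\le-\frac{a\nu}2|R-R_\infty|+\|E\|\quad\text{a.e.}
\]
So $R-R_\infty$ is integrable, and $t-\nu s$ converges by \eqref{clock}. This proves (iii).

In all cases $\Psi\le W\to0$. Hence $\tau(Ax-b)=A\bar z+A\xi\to d$ and
\[
0\le\tau\bigl(\mathcal L(x,\lambda^*)-f(x^*)\bigr)\le\tfrac L2\tau\|x-x^*\|^2\lesssim\Psi+\tau^{-1}\to0 .
\]
These two limits give \eqref{errors}.
\end{proof}

The second alternative in (iii) is forced by an open set of initial states.

\begin{proposition}\label{openC}
Fix $c$, and suppose that $p>3/2$ or $d=0$. If $\tau_0$ is large enough, then every orbit with $1<\|U\|<2$ and $\|G\|<1$ at $\tau_0$ has $t_+=\infty$.
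\end{proposition}

\begin{proof}
At $\tau_0$, \eqref{basic} gives $\mathcal E\le C$, $W\le C\tau_0^{-2\nu}$ and $|B|\le C/\tau_0$, with $C$ independent of $\tau_0$. The constants in Steps 1 and 3 depend on the orbit only through these three bounds. So, for large $\tau_0$, \eqref{reduced} holds from $s=\ln\tau_0$ on with a uniform constant. By \eqref{radial}, $R_s\ge-\|E\|$ whenever $R\le\nu^{1/a}$. Thus $R\ge\min\{1,\nu^{1/a}\}-C\tau_0^{-\epsilon}$, and $R_\infty\ne0$.
\end{proof}

Without constraints there is no threshold.

\begin{corollary}
Let $A=0$ and $p>1$. Every solution of System \eqref{S} on $[t_0,\infty)$ satisfies $\tau(t)\sim C_*e^{(p-1)t}$ and $f(x(t))-f(x^*)=O(e^{-(p+1)t})$.
\end{corollary}

\begin{proof}
Here $d=0$, so Theorem \ref{thC}(iii) applies. By Step 3, $f(x)-f(x^*)=\Psi/\tau\lesssim\tau^{-1-2\nu}$.
\end{proof}

\begin{remark}
For $q=2$, the corollary covers the system of \cite{LJ1}. The constant in its feedback law can be normalized to one by replacing $f$ with $\ell^{-2}f(\ell\,\cdot)$ and $x$ with $x/\ell$, for a suitable $\ell>0$.
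\end{remark}

\section{The discrete algorithm}
AAPDA starts from $x_1\in\mathcal H$, $\lambda_1\in\mathcal G$ and $\gamma_1\ge1$. Put
\[
T_k=\gamma_1+\dots+\gamma_k,\qquad z_k=T_k(x_k-x^*),\qquad g_k=\nabla_x\mathcal L(x_k,\lambda_k),\qquad w_k=\gamma_kg_k ,
\]
and let $c=\lambda_1-\gamma_1(Ax_1-b)$ and $v_1=x_1-x^*+w_1$. For $k\ge2$, the updates of \cite[Algorithm 1]{ZSLT} are equivalent to
\begin{equation}\label{alg}
\begin{cases}
\gamma_k=\|g_{k-1}\|^{-\theta},\qquad \lambda_k=c+T_k(Ax_k-b),\\
z_k-z_{k-1}=\gamma_k(v_k-w_k),\qquad v_k=v_{k-1}-w_k .
\end{cases}
\end{equation}
Our $T_k$ and $v_k$ are denoted by $\tau_{k+1}$ and $u_k$ there. We define $\lambda^*$, $d$, $h$ and $\bar z$ from $c$ as in Section 2, and put $\xi_k=z_k-\bar z(T_k)$. The algorithm stops if $g_k=0$. A \emph{run} is a sequence of iterates that never stops.

Let $\mathcal E_k$ be the energy \eqref{energy} at $(T_k,z_k,v_k)$. It is convex in $(z,v)$ and nonincreasing in $\tau$. So, as in \cite{ZSLT},
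\begin{equation}\label{energyD}
\mathcal E_k-\mathcal E_{k-1}\le\ip{g_k}{z_k-z_{k-1}}+\ip{v_k}{v_k-v_{k-1}}=-\|w_k\|^2 .
\end{equation}
In particular, $w_k\to0$. With $n_k=\gamma_k^{-\nu}$, the step size rule reads
\begin{equation}\label{n}
n_{k+1}=n_k^\theta\|w_k\|^{1-\theta},\qquad\text{so}\qquad n_{k+1}\le\eta\,n_k+C_\eta\|w_k\|\quad\text{for every }\eta>0 .
\end{equation}
Hence $\gamma_k\to\infty$ and $g_k\to0$. By \eqref{basic} and \eqref{energyD}, every run satisfies
\begin{equation}\label{errorsD}
T_k(Ax_k-b)\to d,\qquad |f(x_k)-f(x^*)|=O(1/T_k).
\end{equation}

It remains to find the growth of $T_k$. Let
\[
r_k=\frac{\bar z(T_k)-\bar z(T_{k-1})}{\gamma_k},\qquad \zeta_k=\frac{\xi_k-\xi_{k-1}}{\gamma_k}.
\]
By \eqref{alg} and Lemma \ref{path},
\begin{equation}\label{half}
v_k-w_k=2v_k-v_{k-1}=r_k+\zeta_k,\qquad r_k=-\frac{h+O(1/T_{k-1})}{2T_{k-1}T_k},
\end{equation}
and $r_k=0$ if $d=0$. We shall use the following weakening of the monotonicity hypothesis of \cite{ZSLT}:
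\begin{equation}\tag{M}\label{M}
\lim_{k\to\infty}\ \inf_{j\ge k}\ \gamma_j/\gamma_k=1 .
\end{equation}
Equivalently, $\|g_j\|\le(1+o(1))\|g_k\|$ as $k\to\infty$, uniformly in $j\ge k$.

\begin{lemma}\label{window}
Assume \eqref{M} and fix $\epsilon\in(0,1]$. Given $k$, let $T=T_k$ and $F=\|g_k\|+\|h\|T^{-3}$. Let $l=l(k)$ be the first index with $T_l\ge(1+\epsilon)T$. Along any sequence $k\to\infty$ for which $\gamma_l=o(T)$,
\[
\|g_l\|\le\|h\|T^{-3}+o(F),\qquad \|g_k\|\ge(1+\epsilon)^{-3}\|h\|T^{-3}-o(F).
\]
\end{lemma}

\begin{proof}
For large $k$ and $k\le j\le l$, we have $1\le\gamma_j\le2\gamma_l=o(T)$, $\|g_j\|\le2F$ and $\|\xi_j\|\lesssim TF$. Put $u_j=v_j-\bar z'(T_j)$ and $\hat g_j=-hT_j^{-3}$. For $k<j\le l$, \eqref{alg} and Lemma \ref{path} give
\begin{equation}\label{wind}
\begin{aligned}
u_j-u_{j-1}&=-\gamma_j(g_j-\hat g_j)+O(\gamma_j^2F/T),\\
\zeta_j&=u_j-\gamma_j(g_j+\tfrac12\hat g_j)+O(\gamma_j^2F/T).
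\end{aligned}
\end{equation}

We first bound $u_j$. Suppose that $k\le i\le j\le i'\le l$ and $\ell=T_{i'}-T_i>0$. By \eqref{wind}, the vectors $\zeta_{i+1},\dots,\zeta_{i'}$ lie within $C\ell F$ of $u_j$. Their mean, weighted by the step sizes, is $(\xi_{i'}-\xi_i)/\ell$. Hence $\|u_j\|\lesssim(T/\ell+\ell)F$. For each $j$ we can arrange that $\sqrt T\le\ell\le\sqrt T+2\gamma_l$. Thus
\begin{equation}\label{usmall}
\max_{k\le j\le l}\|u_j\|=o(TF),\qquad \|u_k\|\lesssim(\sqrt T+\gamma_{i_0})F,
\end{equation}
where $i_0$ is the first index with $T_{i_0}\ge T+\sqrt T$.

Let $W_j=\Psi(T_j,\xi_j)+\frac12\|u_j\|^2$. By Lemma \ref{psi}, \eqref{wind} and \eqref{usmall},
\begin{align*}
W_j-W_{j-1}&\le\gamma_j\ip{g_j}{\zeta_j}+\ip{u_j}{u_j-u_{j-1}}-\tfrac12\|u_j-u_{j-1}\|^2\\
&=\ip{\hat g_j}{\xi_j-\xi_{j-1}}-\tfrac32\gamma_j^2\ip{g_j-\hat g_j}{g_j}+o(\gamma_j^2F^2).
\end{align*}
All sums below are over $k<j\le l$. By \eqref{M},
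\[
Q:=\sum\gamma_j^2\ge\tfrac12\gamma_{i_0}(T_l-T_{i_0-1})\gtrsim\gamma_{i_0}T .
\]
So $T+\gamma_{i_0}^2=o(Q)$, and $W_k=o(QF^2)$ by \eqref{basic} and \eqref{usmall}. Summation by parts gives $\sum\ip{\hat g_j}{\xi_j-\xi_{j-1}}=O(TF^2)$. Since $W_l\ge0$, we obtain
\[
\sum\gamma_j^2\|g_j\|\bigl(\|g_j\|-\|h\|T^{-3}\bigr)\le o(QF^2).
\]
Thus $\|g_j\|\le\|h\|T^{-3}+o(F)$ for some $j\in(k,l]$, and \eqref{M} gives the first assertion.

Summing the first line of \eqref{wind} and using \eqref{usmall}, we get $\sum\gamma_jg_j=\sum\gamma_j\hat g_j+o(TF)$. The left side has norm at most $(1+o(1))(T_l-T)\|g_k\|$. The sum on the right has norm at least $(T_l-T)\|h\|T_l^{-3}$. This gives the second assertion.
\end{proof}

\begin{theorem}\label{thD}
For every run of AAPDA, the following statements hold.
\begin{itemize}
\item[\rm(i)] Let $p<3/2$ and $d\ne0$. Then $\limsup\|Ax_{k+1}-b\|/\|Ax_k-b\|=1$. If \eqref{M} holds, then
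\[
T_k\sim\Bigl(\frac{3-2p}{p}\,\|h\|^{-\theta}\,k\Bigr)^{\frac p{3-2p}} .
\]
\item[\rm(ii)] Let $p=3/2$. If \eqref{M} holds, then $\liminf T_{k+1}/T_k>1$.
\item[\rm(iii)] Let $p>3/2$ or $d=0$. Suppose that \eqref{M} holds, or that $A$ is injective, or that $\liminf T_{k+1}/T_k>1$. Then either $T_k\sim C_*2^{(p-1)k}$ for some $C_*>0$, or $T_k^{1/k}\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1: an upper bound on $g_k$ under \eqref{M}.}
Let $\varphi=\min\{3,\nu+1\}$ if $d\ne0$, and $\varphi=\nu+1$ if $d=0$. We claim that $\Theta_k=T_k^\varphi\|g_k\|$ is bounded.

Take $\epsilon=1$ in Lemma \ref{window}. By that lemma, there is $\eta\in(0,1)$ such that, for large $k$,
\[
\gamma_l\le\eta T_k\quad\Longrightarrow\quad\|g_l\|\le\|h\|T_k^{-3}+\tfrac12 3^{-\varphi}F .
\]
In this case $T_l\le3T_k$, so $\Theta_l\le\frac12\Theta_k+C$. If instead $\gamma_l>\eta T_k$, then $T_l\lesssim\gamma_l$ and $\|g_l\|\le2\|g_{l-1}\|=2\gamma_l^{-\nu-1}$, so $\Theta_l\le C$. Hence $\Theta$ is bounded along $k,l(k),l(l(k)),\dots$. For $k\le j<l(k)$ we have $\Theta_j\le2^{1+\varphi}\Theta_k$, and the claim follows.

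When $\varphi=\nu+1=1/\theta$, the claim says that $\gamma_{k+1}\gtrsim T_k$. This proves (ii). It also shows that the first hypothesis in (iii) implies the third.

\textbf{Step 2: proof of (iii).}
Under the second or third hypothesis, \eqref{basic} gives $\|\xi_k\|\lesssim\|w_k\|$. Therefore
\[
\|\zeta_k\|\lesssim n_k^{1/\nu}(\|w_k\|+\|w_{k-1}\|),\qquad \|r_k\|\lesssim(n_kn_{k-1})^{1/\nu},
\]
and $v_k\to0$ by \eqref{half}. Let $Y_k=\max\{\|v_k\|,\|v_{k-1}\|,\|v_{k-2}\|,n_k,n_{k-1}\}$, so that $Y_k\to0$. Since $\nu<2$ or $r_k\equiv0$, there is $\sigma>0$ with
\begin{equation}\label{pert}
\|2v_k-v_{k-1}\|\lesssim Y_k^{1+\sigma}.
\end{equation}
Choose $\beta\in(\frac12,1)$ with $\beta^{1+\sigma}<\frac12$, and let $S_k=\max_{j\le k}\beta^{-j}\|v_j\|$. By \eqref{n} with $\eta=\beta/2$, we have $\beta^{-k}Y_k\lesssim1+S_k$. Then \eqref{pert} gives
\[
\beta^{-k}\|v_k\|\le\frac{S_k}{2\beta}+o(1)(1+S_k).
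\]
So $S_k$ is bounded and $Y_k=O(\beta^k)$. By \eqref{pert} and the choice of $\beta$, $2^kv_k$ converges to some $v_\infty$.

If $v_\infty\neq0$, then $2^kw_k\to v_\infty$. By \eqref{n},
\[
\ln(2^{k+1}n_{k+1})=\theta\ln(2^kn_k)+(1-\theta)\ln\|2^kw_k\|+\ln2 .
\]
Hence $2^kn_k$ has a positive limit. So $\gamma_k$ and $T_k$ are asymptotic to positive multiples of $2^{(p-1)k}$.

If $v_\infty=0$, then $v_k=-\sum_{j>k}2^{j-k-1}(2v_j-v_{j-1})=O(\beta^{(1+\sigma)k})$. By \eqref{n}, the same bound holds for $Y_k$. Repeating this argument gives $Y_k^{1/k}\to0$, so $T_k^{1/k}\to\infty$.

\textbf{Step 3: the first assertion of (i).}
Now $\nu>2$ and $h\ne0$. By \eqref{errorsD}, it suffices to rule out $\liminf T_{k+1}/T_k>1$. If this held, then $\gamma_k\asymp T_k$, and
\[
\|w_k\|+\|\xi_k\|\lesssim T_k\|g_k\|=T_k\gamma_{k+1}^{-\nu-1}\lesssim T_{k+1}^{-\nu}.
\]
Then $v_k\to0$ by \eqref{half}, so $v_k=\sum_{j>k}w_j=O(T_k^{-\nu})$. Using \eqref{half} again, we get $r_k=O(T_k^{-\nu})$. This contradicts $\|r_k\|\gtrsim T_k^{-2}$.

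\textbf{Step 4: the second assertion of (i).}
We first show that $\gamma_k=o(T_k)$. Suppose that $\gamma_k\ge\eta T_k$ along a subsequence, with $\eta>0$. By \eqref{M}, $\gamma_{j+1}\gtrsim\max\{T_j,T_k\}$ for $j=k-1,k,k+1$. As in Step 3, $\|w_j\|+\|\xi_j\|\lesssim T_k^{-\nu}$ for these $j$. Thus
\[
r_{k+1}-r_k=w_k-2w_{k+1}+\zeta_k-\zeta_{k+1}=O(T_k^{-\nu}).
\]
But $\|r_{k+1}\|/\|r_k\|\sim T_{k-1}/T_{k+1}\le1-\eta$, so $\|r_{k+1}-r_k\|\gtrsim T_k^{-2}$. This is a contradiction.

Lemma \ref{window} now applies along the whole sequence, and $F=O(T_k^{-3})$ by Step 1. Its second assertion gives $\liminf\Theta_k\ge(1+\epsilon)^{-3}\|h\|$. For large $j$, let $k$ be the last index with $(1+\epsilon)T_k\le T_j$. Then $l(k)\le j$ and $T_j\sim(1+\epsilon)T_k$. So the first assertion and \eqref{M} give $\limsup\Theta_j\le(1+\epsilon)^3\|h\|$.

Letting $\epsilon\downarrow0$, we find that $T_k^3\|g_k\|\to\|h\|$. Hence $T_{k+1}-T_k\sim\|h\|^{-\theta}T_k^{3\theta}$, and
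\[
T_{k+1}^{1-3\theta}-T_k^{1-3\theta}\to(1-3\theta)\|h\|^{-\theta}.
\]
Summation completes the proof.
\end{proof}

The exact rate in (iii) is attained on every problem.

\begin{proposition}\label{openD}
Fix $c$, and suppose that $p>3/2$ or $d=0$. Then some run with this value of $c$ satisfies \eqref{M} and $T_k\sim C_*2^{(p-1)k}$.
\end{proposition}

\begin{proof}
Choose $\beta\in(\nu/2,\nu)$, with $\beta<1$ if $d\ne0$. Let $\gamma_1=T$ be large, and put $\epsilon_k=2^{1-k}T^{-\beta}$. Choose $x_1$ with $\|g(T,x_1)\|=\epsilon_1/T$, and let $\lambda_1=c+T(Ax_1-b)$. In this proof, $o(\cdot)$ refers to $T\to\infty$ and is uniform in the indices. We have $\|w_1\|=\epsilon_1$ and $x_1-x^*=o(\epsilon_1)$, so $\|v_1\|\sim\epsilon_1$.

Suppose that $\frac12\epsilon_j\le\|w_j\|\le2\epsilon_j$ and $\|v_j\|\le2\epsilon_j$ for all $j<k$. By \eqref{n}, $2^{1-j}T^{-\nu}\le n_j\le4^p\epsilon_j$ for $j\le k$. Hence $\gamma_j\gtrsim\epsilon_j^{-1/\nu}$ and $T_j\lesssim2^{j/\nu}T$. For $2\le j\le k$, \eqref{basic} and \eqref{half} give
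\[
\|\zeta_j\|\lesssim T^{1-2\beta/\nu}2^{-j/\nu}(\|w_j\|+\|w_{j-1}\|),\qquad \|r_j\|\lesssim\epsilon_j^{2/\nu},
\]
with $r_j=0$ if $d=0$. From $2w_k=v_{k-1}-r_k-\zeta_k$ we get $\|w_k\|\lesssim\epsilon_k$. So $\|r_j+\zeta_j\|\le o(1)2^{-\sigma j}\epsilon_j$ for $2\le j\le k$, with a fixed $\sigma>0$. By \eqref{half}, both $2^{k-1}v_k$ and $2^{k-1}w_k$ equal $v_1+o(\epsilon_1)$. For large $T$, this closes the induction.

Thus the algorithm never stops, and the same estimates show that $2^kv_k$ has a nonzero limit. As in Step 2, $\gamma_k\sim C2^{(p-1)k}$, which gives both assertions.
\end{proof}

\begin{remark}
In the first experiment of \cite{ZSLT}, $f$ is a positive multiple of $\|x\|^2$ and $A$ is a square Gaussian matrix, hence almost surely injective. For $p=4$ and $p=5$, Theorem \ref{thD}(iii) therefore proves exponential convergence of every run. When $d\ne0$, the feasibility violation contracts asymptotically by the factors $1/8$ and $1/16$, respectively, unless it converges R-superlinearly. These factors depend neither on the dimension nor on the singular values of $A$.
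\end{remark}

\section{Examples}
In this section $\mathcal H=\mathcal G=\mathbb R$ and $b=0$. The first example shows that the alternative $t_+<\infty$ in Theorem \ref{thC}(iii) occurs.

\begin{example}
Let $A=1$, $c=1$, $p=2$ and $q=1$. Define $\nabla f$ near $0$ by
\[
\nabla f\bigl(-\epsilon+\epsilon^2-\epsilon^3/6\bigr)=-\epsilon+\epsilon^2/6+\epsilon^4 .
\]
This function is analytic and $\nabla^2f(0)=1$, so it has an extension that satisfies our assumptions. For large $\tau$, put
\[
z=-1+\tau^{-1}-\tfrac16\tau^{-2},\qquad v=\tfrac13\tau^{-3}.
\]
Then $g=\tau^{-4}>0$ and $w=\tau^{-2}$, and \eqref{orbit} holds with $\dot\tau=\tau^2$. So, for large $t_0$, System \eqref{S} has a smooth solution along which $\tau$ blows up at $t_+=t_0+1/t_0$.
\end{example}

The second example shows that \eqref{M} can hold below the threshold. Thus the polynomial rate in Theorem \ref{thD}(i) is attained.

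\begin{example}
Let $p<3/2$, $f(x)=x^2/2$, $A=1$, $\lambda_1=0$ and $\gamma_1=5$, and let $x_1>0$ be small. Then $d=5x_1$, $w_1>0$, $\bar z(\tau)=d\tau/(1+\tau)$ and $\xi_k=T_kg_k/(1+T_k)$. By \eqref{energyD} and \eqref{n}, $\gamma_k\ge5$ for all $k$. With $T_0=\xi_0=w_0=0$, the identity $v_k-w_k=r_k+\zeta_k$ also holds for $k=1$. Subtracting consecutive identities, we get
\[
(2+a_k)w_k=(1+a_k')w_{k-1}-a_k''w_{k-2}+\phi_k,\qquad
\phi_k=\frac{d(\gamma_k+\gamma_{k-1})}{(1+T_k)(1+T_{k-1})(1+T_{k-2})}.
\]
Here $a_k,a_k''\in[0,\frac1{25}]$ and $a_k'\in[0,\frac2{25}]$, and these coefficients tend to zero as the step sizes grow. By induction,
\[
\tfrac13(w_{k-1}+\phi_k)\le w_k\le\tfrac23(w_{k-1}+\phi_k).
\]
The lower bound shows that the algorithm never stops and that $g_k\gtrsim T_k^{-3}$. Hence $\gamma_k\lesssim T_k^{3\theta}$ and $T_{k+1}\sim T_k$. The upper bound and \eqref{n} then give $w_k+n_k\lesssim T_k^{3\theta-3}$, so $\gamma_k\gtrsim T_k^{3\theta}$.

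It follows that $\Gamma_k=(2d)^\theta T_k^{-3\theta}\gamma_k$ and $\Omega_k=(2d)^{\theta-1}T_k^{3-3\theta}w_k$ are bounded away from $0$ and $\infty$. They satisfy
\[
2\Omega_k=\Omega_{k-1}+\tfrac12(\Gamma_k+\Gamma_{k-1})+o(1),\qquad \Gamma_{k+1}=(\Gamma_k/\Omega_k)^\theta+o(1).
\]
Let $\Gamma_-$ and $\Gamma_+$ be the lower and upper limits of $\Gamma_k$. The first relation places all cluster points of $\Omega_k$ in $[\Gamma_-,\Gamma_+]$. The second then gives $\Gamma_+/\Gamma_-\le(\Gamma_+/\Gamma_-)^{2\theta}$. Since $2\theta<1$, the sequence $\Gamma_k$ converges, and \eqref{M} holds.
\end{example}

Finally, the three alternative hypotheses in Theorem \ref{thD}(iii) cannot all be dropped. An accidentally small gradient causes one very long step. This step is followed by a slow oscillation, during which the accident can happen again.

\begin{theorem}\label{thS}
Let $f(x)=x^2/2$, $A=0$ and $p>1$. There are $\omega>0$ and a run of AAPDA such that $|x_k|\ge k^{-\omega}$ for infinitely many $k$.
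\end{theorem}

\begin{proof}
Here $g_j=x_j$, and $z_j^2/T_j+v_j^2$ is nonincreasing by \eqref{energyD}. From \eqref{alg},
\begin{equation}\label{one}
z_j-z_{j-1}=\gamma_j(v_{j-1}-2w_j),\qquad x_j=\frac{z_{j-1}+\gamma_jv_{j-1}}{T_j+2\gamma_j^2}.
\end{equation}

\textbf{Step 1: one slow oscillation.}
Fix $k$. Consider a family of states at index $k$ such that $T=T_k\to\infty$ and $z_k,v_k\to v_*>0$. We claim that, for large $T$:
\begin{itemize}
\item[(a)] there is a first index $j_*>k$ with $x_{j_*}\le0$, and $j_*\to\infty$ as $T\to\infty$;
\item[(b)] $x_i\ge i^{-\omega}$ for some $i\in(k,j_*)$, where $\omega$ depends only on $p$.
\end{itemize}
By the energy bound, $|x_j|\lesssim T_j^{-1/2}$ and $|v_j|\lesssim1$ for $j\ge k$.

Suppose that $T_j\sim T$, $v_j\asymp1$ and $x_j\asymp T^{-\beta}$ with $\beta\in(0,1]$. This holds for $j=k$ and $\beta=1$. Then $\gamma_{j+1}\asymp T^{\beta\theta}$. If $\beta\theta\ge\frac12$, then $z_j=o(\gamma_{j+1})$, and \eqref{one} gives $x_{j+1}\asymp T^{-\beta\theta}$ and $w_{j+1}\le\frac12v_j+o(1)$. So the same situation holds at $j+1$, with $\beta\theta$ in place of $\beta$. After finitely many steps we reach an index $k'$ at which $\beta\theta<\frac12$. This last $\beta$ depends only on $p$.

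Whenever $z_{j-1}\ge\frac12z_{k'}$ and $T_{j-1}\le2T$, we have $\gamma_j\lesssim T^{\beta\theta}=o(\sqrt T)$. Then $w_j=o(1)$ and
\begin{equation}\label{slow}
z_j-z_{j-1}=\gamma_j(v_{j-1}+o(1)).
\end{equation}
As long as $v_{j-1}\ge\frac12v_{k'}$, induction gives $z_j-z_{k'}\gtrsim T_j-T_{k'}$. Since $z_j\lesssim\sqrt{T_j}$, it also gives $T_j-T_{k'}\lesssim\sqrt T$. Hence there is a first $i>k'$ with $v_i<\frac12v_{k'}$. Moreover,
\[
\tfrac12v_{k'}<\sum_{k'<j\le i}\gamma_jx_j\lesssim\frac{T_i-T_{k'}}{\sqrt T}.
\]
Thus $T_i-T_{k'}\asymp\sqrt T$, $x_i\asymp T^{-1/2}$ and $i\gtrsim T^{1/2-\beta\theta}$. All of $x_k,\dots,x_i$ are positive, and $x_i\ge i^{-\omega}$ for large $T$, with $\omega=1+(1-2\beta\theta)^{-1}$.

It remains to show that $j_*$ exists. Suppose that $x_j>0$ for all $j\ge k$. Then $v_j$ is decreasing. It stays nonnegative, since otherwise \eqref{one} would give $z_j\to-\infty$. For fixed $\Lambda$ and large $T$, \eqref{slow} then shows that $z_j\ge\frac12z_i$ as long as $0\le T_j-T_i\le\Lambda\sqrt T$. Over these indices, $v_j$ decreases by at least $\Lambda/C$, with $C$ independent of $\Lambda$. This is impossible for large $\Lambda$, which proves (a) and (b). The case $v_*<0$ is symmetric.

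\textbf{Step 2: infinitely many oscillations.}
Take $x_1=1/(1+\gamma_1)$, so that $v_1=1$, and regard $\gamma_1$ as a parameter. Call an open parameter interval \emph{$k$-admissible} if $x_1,\dots,x_k$ do not vanish on it, and if $T_k\to\infty$ and $z_k,v_k\to v_*\ne0$ at one of its endpoints. The interval $(1,\infty)$ is $1$-admissible.

Let $I$ be $k$-admissible, say with $v_*>0$. Shrink $I$ towards the relevant endpoint so that $x_k>0$ and the conclusions of Step 1 hold throughout $I$. Let $j$ be the minimum of $j_*$ over $I$. Then $x_1,\dots,x_{j-1}$ do not vanish on $I$, so the state at index $j$ depends continuously on the parameter. The function $x_j$ is positive near the endpoint and nonpositive somewhere in $I$. Let $\gamma^\circ\in I$ be its zero closest to that endpoint.

At $\gamma^\circ$, \eqref{one} gives $v_j=v_{j-1}=-z_{j-1}/\gamma_j\ne0$. Let the parameter tend to $\gamma^\circ$ from the side of the endpoint. Then $x_j\to0$ through positive values, so $\gamma_{j+1}\to\infty$. By \eqref{one}, both $z_{j+1}$ and $v_{j+1}$ tend to $\frac12v_j(\gamma^\circ)$. Hence there is a $(j+1)$-admissible interval whose closure is a compact subset of $I$.

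Repeating this construction gives nested intervals with a common point. For this parameter the algorithm never stops, and (b) holds beyond arbitrarily large indices $k$.
\end{proof}

\section{Conclusion}
For smooth strongly convex problems, the curvature of the penalty path creates a threshold at $p=3/2$ for the feedback in System \eqref{S}. Below the threshold, the feasibility violation generically decays at an exact polynomial rate. Above it, the rates $e^{-(p-1)t}$ and $2^{-(p-1)k}$ have exponents that do not depend on the problem. As in \cite{ZSLT}, the discrete rates count exactly solved subproblems and are not bounds on gradient evaluations.

The continuous-time classification covers all global solutions. The discrete classification is conditional, and Theorem \ref{thS} shows that some condition is needed. We have not determined for which initial data \eqref{M} holds, nor whether the data leading to blow-up, superlinear convergence or repeated stalling form a null set in finite dimension.

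\end{document}
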